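# THE EFFECTIVE TRAINING SET SIZE OF PU LEARNING WITH PARTIALLY ORDERED POSTERIOR PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Posterior-based Positive and Unlabeled (PU) learning splits the training data into subsets and weights each subset by its class posterior. If the posteriors are known and have variance $v$, then $n$ samples have an effective training set size of order $nv$. Often, however, one knows only that certain subsets are more likely to be positive than others. We ask how much of the effective size the best learner can then retain. For every positively associated partial order, we show that one divergence, which does not involve the features, determines the minimax excess risk up to universal constants. We evaluate it in two cases, for a worst-case model of $2^d$ classifiers. If the subsets are ranked, the effective size is of order $nv/(1+\sqrt{L/d})$, where $L=O(\log(1/v))$ is an explicit function of the subset sizes. If they are formed by many binary pieces of evidence, $k$ in number, it is of order $nv^2\log^2(k/v)/k$, provided that $d$ is polynomial in $k/v$ and $\log(1/v)\ll\sqrt k$. A ranking can thus replace the posteriors at constant cost once $d\ge L$, whereas a partial order can cost every learner a polynomial factor.

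## 1 INTRODUCTION

PU learning builds a binary classifier when no negative labels are available (du Plessis et al., 2014; Kiryo et al., 2017). In applications such as industrial anomaly detection, the unlabeled data carry uncertain evidence, for instance an alarm or the proximity of a recorded fault. The postPU method (Anonymous, n.d.) groups the samples by this evidence and assigns a class posterior to each group. Its authors measure the value of the data by an *effective training set size*. From experiments with three subsets, they conclude that the method relies on the ordering of the posteriors more than on their values.

Class-balanced weights explain this at the population level, because they preserve the minimizer of the balanced risk (Menon et al., 2015). However, this says nothing about how many samples an ordering is worth. Wrong weights waste data, and better weights must be learned without labels. Moreover, several pieces of evidence give only a partial order. Two alarms are more suspicious than either one alone, but we may not know which alarm is stronger.

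We therefore ask for the effective training set size when only an order is known, allowing every learner. Our contributions are as follows:

**A general characterization**: We define an effective size for any family of posteriors that respects a positively associated order. It gives the minimax excess risk up to universal constants (Theorem 1).

**The price of a ranking**: For arbitrary subset sizes, a ranking costs a factor of order $1+\sqrt{L/d}$ (Theorem 2). A fixed guess of the posteriors can lose a factor of order $L$.

**The price of several pieces of evidence**: With $k$ pieces of evidence, the cost is of order $k/(v\log^2(k/v))$ in the range stated above (Theorem 3). Up to logarithms, the effective size becomes quadratic in $v$.

## 2 PRELIMINARIES: POSTERIOR-BASED PU LEARNING

The learner observes an even number $n$ of independent pairs $(\boldsymbol x_j,V_j)$. The evidence $V\in\{1,\dots,m\}$ names the subset and has known probabilities $q_i>0$. The hidden label has posteriors $\pi_i=P(y=y^+\mid V=i)$. As in Eq. (14) of the postPU paper, $\boldsymbol x$ has law $p^+$ or $p^-$ given the label, whatever the subset.

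Write $\langle a,b\rangle=\sum_iq_ia_ib_i$, with norm $\|\cdot\|$. Let $\bar\pi=\langle\pi,1\rangle$ be the class prior and $\theta=\pi-\bar\pi$ the centered posteriors. Logarithms are natural, and $\lesssim,\asymp$ hide universal constants. The balanced risk of a $\{0,1\}$-valued classifier is $\mathcal R(g)=\frac12[p^+(g=0)+p^-(g=1)]$. It satisfies

$$\mathbb E[g(\boldsymbol x)\mid V=i]-\mathbb E g(\boldsymbol x)=\theta_i(1-2\mathcal R(g)).\tag{1}$$

Hence class-balanced weights, meaning $\langle w,1\rangle=0$, give $\mathbb E[w_Vg(\boldsymbol x)]=\langle w,\theta\rangle(1-2\mathcal R(g))$. Apart from its non-negative correction, postPU maximizes an empirical version of this quantity, taking for $w$ the centered guess of $\pi$. The signal-to-noise ratio $n\langle w,\theta\rangle^2/\|w\|^2$ peaks at $w=\theta$. With subset sizes $nq_i$, the effective size in Eqs. (21) and (23) of that paper lies between $4n\|\theta\|^2$ and $8n\|\theta\|^2$.

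Scott & Zhang (2020) and Lu et al. (2021) learn from several sets with known proportions. Xie et al. (2024) use only a ranking, and bound the excess AUC risk for fixed weights. Wu et al. (2023) estimate the proportions from one known comparison under irreducibility assumptions. These works do not determine the minimax cost of not knowing the proportions. In Gaussian testing, Abelson & Tukey (1963) studied the best fixed contrast for an ordered alternative. Wei et al. (2019) showed that the squared testing radius of the monotone cone has order $\sqrt{\log m}$, which corresponds to Theorem 2 for bounded $d$ and equal subsets. A term like our $\sqrt{dL}$ also occurs in singular vector estimation (Cai & Zhang, 2018).

## 3 ORDER-BASED PU LEARNING FORMULATION

Fix a partial order on the subsets, and call a vector *increasing* if it is nondecreasing along this order. We assume *positive association*: any two increasing vectors have non-negative covariance under $q$. This holds for every total order, and for the coordinatewise order on independent pieces of evidence (Harris, 1960).

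The learner knows a nonempty closed set $\Pi\subset[0,1]^m$ of increasing vectors that contains $\pi$. Besides the order, $\Pi$ may encode any other constraints. For a model $\mathcal G$, the minimax excess risk $\mathcal E(\mathcal G)$ is the infimum of those $\varepsilon\ge0$ for which some learner satisfies

$$P\Big(\mathcal R(\hat g)-\inf_{g\in\mathcal G}\mathcal R(g)>\varepsilon\Big)\le\tfrac18\qquad\text{for all }\pi\in\Pi\text{ and all }p^+,p^-.$$

### 3.1 EFFECTIVE TRAINING SET SIZE

Consider an auxiliary experiment with no features. Each sample consists of the evidence and a sign $Z\in\{\pm1\}$, with law

$$P_{\theta,\beta}(Z=z,V=i)=\tfrac12q_i(1+\beta z\theta_i),\qquad|\beta|\le1.$$

Let $P_0$ be this law at $\beta=0$. A *prior* $\nu$ is a finitely supported distribution on $\Pi$, and $P^n_{\nu,\varepsilon}=\mathbb E_\nu P_{\theta,\varepsilon}^{\otimes n}$. For an integer $d\ge2$, define

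$$D_n(\varepsilon)=\inf_\nu\mathrm{KL}(P^n_{\nu,\varepsilon}\|P_0^n),\qquad r_d=\sup\{\varepsilon\in[0,1]:D_n(\varepsilon)\le d\},\qquad N^*=d/r_d^2.\tag{2}$$

The divergence $D_n$ is familiar as a worst-case growth rate of evidence against a null hypothesis (Grünwald et al., 2024). We call $N^*$ the effective training set size, for the following reason.

**Theorem 1.** *If $|\mathcal G|\le2^d$, then $\mathcal E(\mathcal G)\le192\sqrt{d/N^*}$. If $\mathcal G$ shatters $d$ points, then $\mathcal E(\mathcal G)\ge\frac1{800}\sqrt{d/N^*}$.*

The proof is in supplementary material B. Lemma 1 below gives $r_{Kd}\le Kr_d$ for integers $K\ge1$. The bounds therefore match whenever $\log|\mathcal G|$ has the order of the VC dimension. For general VC classes, the upper bound holds up to constants with $d\log n$ in place of $d$ (B.5).

If $\Pi$ is a single point, Eq. (3) below gives $N^*\asymp\max(d,n\|\theta\|^2)$. This recovers the effective size of postPU. The floor $d$ only reflects that the excess risk is at most one.

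### 3.2 RANKED SUBSETS

Let $\Pi$ consist of all $\pi_1\le\dots\le\pi_m$ with $\|\theta\|^2\ge v>0$, and assume it is nonempty. The *cut* $i<m$ has mass $u_i=q_1+\dots+q_i$ and log-odds $\ell_i=\log\frac{u_i}{1-u_i}$. Call it *admissible* if $u_i(1-u_i)\ge v/4$. Let $L$ be the largest number of admissible cuts whose log-odds are pairwise at least $1$ apart.

**Theorem 2.** *For all subset probabilities $q$,*

$$r_d^2\asymp\min\Big(1,\ \frac{d+\sqrt{dL}}{nv}\Big).$$

The proof is in supplementary material C.1.

**Illustration:** We always have $L<m$ and $L\lesssim\log(1/v)$. For equal subsets, $L\asymp\log\min(m,1/v)$. With three subsets a ranking thus costs only a constant, in agreement with the postPU experiments. With many subsets, every fixed guess keeps at most a fraction $5/L$ of the signal-to-noise ratio for some step-shaped $\pi$ (C.1), as in Abelson & Tukey (1963). The best learner avoids this loss once $d\ge L$, and no learner avoids it entirely when $d\ll L$.

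### 3.3 INCORPORATING SEVERAL PIECES OF EVIDENCE

Let $V$ be uniform on $\{\pm1\}^k$, ordered coordinatewise. Let $\Pi$ consist of all increasing $\pi$ with $\|\theta\|^2\ge v$. Each piece of evidence is known to point toward the positive class, but the strengths and interactions are unknown.

**Theorem 3.** *There is a universal $c>0$ such that, if $v\le1/32$ and $\log(dk/v)\le c\sqrt k$, then*

$$\min\Big(1,\ \frac{dk}{nv^2\log^2(dk/v)}\Big)\lesssim r_d^2\lesssim\frac{dk}{nv^2\log^2(k/v)}.$$

*In particular, if $d\le(k/v)^A$, then $N^*$ has order $\max(d,\,nv^2\log^2(k/v)/k)$, with constants depending only on $A$. For every $d$ in the stated range, also $r_d^2\le C_v\,dk\,(\log\log dk)^2/(n\log^2dk)$.*

The proof is in supplementary material C.2. It adapts two ideas from the study of monotone Boolean functions: random monotone formulas (Talagrand, 1996; Blum et al., 1998), and the alternative between a vote and a single coordinate (O'Donnell & Wimmer, 2013).

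**Illustration:** In the hard instances, positives have frequency of order $v$ and every posterior is $0$ or $1$. A learner who knew the posteriors would have clean labels. Knowing only the order loses a factor $k/(v\log^2(k/v))$, which is largest when anomalies are rare.

## 4 IMPLEMENTATION

The learner is a tournament of tests, in the manner of Le Cam (1973) and Birgé (1983). Write $\Lambda_\nu$ for the likelihood ratio of the mixture $P_{\nu,\varepsilon}$ to $P_0$, on the relevant number of samples.

---
**Algorithm 1** Order-based PU learning

**Require:** Samples $(\boldsymbol x_j,V_j)_{j\le n}$; family $\Pi$; finite model $\mathcal G$; accuracy $\varepsilon\le1$.

1. Choose $\nu$ to maximize $\mathbb E_0\min(1,\Lambda_\nu)$ for $n/2$ samples.
2. **For** each ordered pair $g\ne g'$ in $\mathcal G$, with $h=g-g'$:
   - For $j\le n/2$, independently draw a sign $Z_j$ with mean $[h(\boldsymbol x_j)-h(\boldsymbol x_{j+n/2})]/2$.
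   - If $\Lambda_\nu((Z_j,V_j)_{j\le n/2})\ge1$, declare that $g$ beats $g'$.
3. **Return** an unbeaten classifier, or any classifier if there is none.
---

The statistic factors as $\prod_j(1+\varepsilon Z_j\hat\theta_{j-1}(V_j))$, where $\hat\theta_j$ is the Bayes estimate of $\theta$ under $\nu$ after $j$ samples. So the algorithm uses class-balanced weights, but re-estimates them after each sample and separately for each pair of classifiers.

## 5 THEORETICAL ANALYSIS

Theorem 1 rests on three lemmas, which hold for all $n\ge1$ and $\varepsilon\in[0,1]$. Their proofs are in supplementary material B.

**Lemma 1.** *$D_n(c\varepsilon)\le cD_n(\varepsilon)$ for $c\in[0,1]$, and $D_{2n}(\varepsilon/8)\le D_n(\varepsilon)+1$.*

A large divergence need not yield a reliable test, since it may come from rare events. The main step shows that it does so if it is large for every prior and the signal is doubled.

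**Lemma 2.** *Every prior satisfies $\mathbb E_0\min(1,\Lambda_\nu)\le\alpha:=\exp(-D_n(\varepsilon/2)/5)$.*

Positive association then lets one test recognize the direction of a signal of unknown size.

**Lemma 3.** *Let $\nu$ maximize $\mathbb E_0\min(1,\Lambda_\nu)$. For every $\pi\in\Pi$, the probability $P^{\otimes n}_{\theta,\beta}(\Lambda_\nu\ge1)$ is at most $\alpha$ for $\beta\in[-1,0]$, and at least $1-\alpha$ for $\beta\in[\varepsilon,1]$.*

## 6 CONCLUSIONS

The effective training set size extends to posteriors known only through an order, and it determines the minimax excess risk. A ranking preserves it for all but very small models. A partial order formed by many pieces of evidence does not.

The results are statistical, and Algorithm 1 is not computationally efficient. Some assumption like positive association is needed: for $\Pi=\{(0,1),(1,0)\}$, the class names are not identifiable. Two gaps remain in the stated bounds. General VC classes incur the factor $\log n$, and Theorem 3 is not sharp for superpolynomial $d$. For fixed $v$, the second gap is at most a squared iterated logarithm.

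## REFERENCES

- Abelson & Tukey (1963). Efficient utilization of non-numerical information in quantitative analysis. *Ann. Math. Statist.*
- Anonymous (n.d.). Positive and unlabeled learning incorporating additional posterior probabilities. Manuscript.
- Birgé (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete.*
- Blum, Burch & Langford (1998). On learning monotone Boolean functions. *FOCS.*
- Blumer, Ehrenfeucht, Haussler & Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *JACM.*
- Cai & Zhang (2018). Rate-optimal perturbation bounds for singular subspaces. *Ann. Statist.*
- du Plessis, Niu & Sugiyama (2014). Analysis of learning from positive and unlabeled data. *NeurIPS.*
- Grünwald, de Heide & Koolen (2024). Safe testing. *JRSS B.*
- Harris (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*
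- Kelman, Kindler, Lifshitz, Minzer & Safra (2020). Towards a proof of the Fourier–entropy conjecture? *GAFA.*
- Kiryo, Niu, du Plessis & Sugiyama (2017). Positive-unlabeled learning with non-negative risk estimator. *NeurIPS.*
- Le Cam (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*
- Lehec (2013). Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*
- Lu, Lei, Niu, Sato & Sugiyama (2021). Binary classification from multiple unlabeled datasets via surrogate set classification. *ICML.*
- Marton (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory.*
- Menon, van Rooyen, Ong & Williamson (2015). Learning from corrupted binary labels via class-probability estimation. *ICML.*
- O'Donnell & Wimmer (2013). KKL, Kruskal–Katona, and monotone nets. *SIAM J. Comput.*
- Scott & Zhang (2020). Learning from label proportions: a mutual contamination framework. *NeurIPS.*
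- Talagrand (1994). On Russo's approximate zero-one law. *Ann. Probab.*
- Talagrand (1996). How much are increasing sets positively correlated? *Combinatorica.*
- Wei, Wainwright & Guntuboyina (2019). The geometry of hypothesis testing over convex cones. *Ann. Statist.*
- Wu et al. (2023). Making binary classification from multiple unlabeled datasets almost free of supervision. arXiv:2306.07036.
- Xie, Liu & Li (2024). AUC optimization from multiple unlabeled datasets. *AAAI.*

# SUPPLEMENTARY MATERIALS

## A TABLE OF NOTATIONS

| Notation | Definition |
|---|---|
| $q_i,\ \pi_i,\ \theta_i$ | Probability, posterior and centered posterior of subset $i$ |
| $\Pi,\ \nu$ | Known family of posteriors, and a prior on it |
| $P_{\theta,\beta},\ P_0$ | Auxiliary experiment and its null law |
| $K_j$ | $\mathrm{KL}(P^j_{\nu,\varepsilon}\Vert P_0^j)$ |
| $\hat\theta_j$ | Conditional mean of $\theta$ given $j$ auxiliary samples |
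| $D_n,\ r_d,\ N^*$ | Divergence, radius and effective size in Eq. (2) |

## B PROOF OF THEOREM 1

Since $|\theta_i|<1$, we have $0<P_{\theta,\beta}\le2P_0$. Pinsker's inequality, applied given $V$, and the bound $\mathrm{KL}\le\chi^2$ give

$$\tfrac12\varepsilon^2\|\theta\|^2\le\mathrm{KL}(P_{\theta,\varepsilon}\|P_0)\le\varepsilon^2\|\theta\|^2.\tag{3}$$

As $P_{\theta,\varepsilon}$ is affine in $\theta$, the chain rule gives

$$K_{j+1}-K_j=\mathbb E\,\mathrm{KL}(P_{\hat\theta_j,\varepsilon}\|P_0).\tag{4}$$

The sequence $\hat\theta_j$ is a martingale. By convexity, both Eq. (4) and $\mathbb E\|\hat\theta_j\|^2$ are nondecreasing in $j$.

### B.1 PROOF OF LEMMA 1

Fix a prior. By Eq. (4), $K_j\le(j/n)K_n$ for $j\le n$. We have $P_{\theta,c\varepsilon}=cP_{\theta,\varepsilon}+(1-c)P_0$. Revealing which samples come from the first component can only increase the divergence. So, with $J\sim\mathrm{Bin}(n,c)$,

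$$\mathrm{KL}(P^n_{\nu,c\varepsilon}\|P^n_0)\le\mathbb EK_J\le cK_n.$$

For the second claim, take $J\sim\mathrm{Bin}(2n,1/8)$. Then $P(J>n)\le\binom{2n}n8^{-n}\le2^{-n}$, and always $K_J\le2n\log2$. Hence $\mathbb EK_J\le K_n+1$. Take the infimum over priors. $\square$

### B.2 PROOF OF LEMMA 2

We tilt the experiment toward data that resemble the null, and then cancel the tilt with a second stream of samples. This is a discrete analogue of the drift arguments in Lehec (2013).

Put $e^{-\lambda}=\mathbb E_0\min(1,\Lambda_\nu)$. Define a joint law of $\theta$ and the data $\xi=(\xi_1,\dots,\xi_n)$ by

$$Q(\theta,\xi)=e^\lambda\,\nu(\theta)\,P_{\theta,\varepsilon}^{\otimes n}(\xi)\,\min(1,1/\Lambda_\nu(\xi)).$$

Let $\nu'$ be its $\theta$-marginal. Its $\xi$-marginal is at most $e^\lambda P_0^n$, so $\mathrm{KL}(Q_\xi\|P_0^n)\le\lambda$.

Write $P=P_{\theta,\varepsilon}$, and let $Q_j$ be the law of $\xi_j$ given $\theta$ and $\xi_{<j}$. Since $Q(\theta,\xi)\le e^\lambda\nu(\theta)P^{\otimes n}(\xi)$, the chain rule gives

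$$\sum_j\mathbb E\,\mathrm{KL}(Q_j\|P)\le\lambda.\tag{5}$$

Let $\delta_j$ be the total variation distance between $P$ and $Q_j$. Given $(\theta,\xi)\sim Q$, draw independently

$$B_j\sim\mathrm{Bern}\Big(\tfrac12\min\Big(1,\frac{P(\xi_j)}{Q_j(\xi_j)}\Big)\Big),\qquad\xi_j'\sim R_j:=\frac{P_0+(P-Q_j)_+}{1+\delta_j}.$$

Set $\zeta_j=\xi_j$ if $B_j=1$, and $\zeta_j=\xi'_j$ otherwise. Given $\theta$ and all variables with index below $j$, the sample $\xi_j$ has law $Q_j$, and $B_j=0$ has probability $(1+\delta_j)/2$. The conditional law of $\zeta_j$ is therefore

$$\tfrac12\min(P,Q_j)+\tfrac12\big(P_0+(P-Q_j)_+\big)=\tfrac12(P+P_0)=P_{\theta,\varepsilon/2}.$$

Thus $\zeta\sim P^n_{\nu',\varepsilon/2}$. The same selection rule turns $(\xi,B,\xi')\sim P_0^n\otimes\mathrm{Bern}(\frac12)^n\otimes P_0^n$ into $P_0^n$. Apply data processing, the chain rule, convexity (to condition on $\theta$) and $\mathrm{KL}\le\chi^2$. This gives

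$$D_n(\varepsilon/2)\le\mathrm{KL}(Q_\xi\|P_0^n)+\sum_j\mathbb E\Big[\sum\frac{(Q_j-P)_+^2}{Q_j}+\sum\frac{(P-Q_j)_+^2}{P_0}\Big].$$

The inner sums run over the values of one sample, and account for $B_j$ and $\xi'_j$ respectively. Since $P\le2P_0$, the bracket is at most $2\sum(P-Q_j)^2/\max(P,Q_j)$. Taylor's theorem gives $a\log(a/b)-a+b\ge(a-b)^2/(2\max(a,b))$. So the bracket is at most $4\,\mathrm{KL}(Q_j\|P)$. By Eq. (5), $D_n(\varepsilon/2)\le5\lambda$. $\square$

### B.3 PROOF OF LEMMA 3

Consider the game with payoff $\mathbb E_0\phi+\mathbb E_{\nu,\varepsilon}(1-\phi)$, where $\phi$ is a $[0,1]$-valued test. The tests and the mixtures form compact convex sets in finite dimension. The minimum over $\phi$ is $\mathbb E_0\min(1,\Lambda_\nu)$, so the value is at most $\alpha$ by Lemma 2.

By the minimax theorem, a minimax test $\phi$ is a best response to the maximizing $\nu$. It therefore vanishes on $\{\Lambda_\nu<1\}$. For every $\pi\in\Pi$,

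$$P_{\theta,\varepsilon}^{\otimes n}(\Lambda_\nu<1)\le\mathbb E_{\theta,\varepsilon}(1-\phi)\le\alpha,\qquad P_0^n(\Lambda_\nu\ge1)\le\mathbb E_0\min(1,\Lambda_\nu)\le\alpha.$$

It remains to show that $F(\beta)=P_{\theta,\beta}^{\otimes n}(\Lambda_\nu\ge1)$ is nondecreasing. Fix all samples but the first, whose value is $(z,i)$. Then $\Lambda_\nu=a+z\psi_i$, where $a$ does not depend on $(z,i)$. The vector $\psi$ is a non-negative combination of centered members of $\Pi$, so it is increasing. Hence so is

$$\chi_i=\mathbf 1\{a+\psi_i\ge1\}-\mathbf 1\{a-\psi_i\ge1\}.$$

Differentiating the product measure gives $F'(\beta)=\frac n2\mathbb E\langle\theta,\chi\rangle$. This is non-negative by positive association. $\square$

### B.4 THE TWO BOUNDS

**Upper bound:** Assume $192r_d<1$, since otherwise there is nothing to prove. Take $\varepsilon_0>r_d$ with $\varepsilon=192\varepsilon_0\le1$. By Lemma 1,

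$$D_{n/2}(\varepsilon/2)\ge D_n(12\varepsilon_0)-1\ge12d-1\ge11d.$$

Run Algorithm 1. By Eq. (1), the samples formed for $(g,g')$ are independent with law $P_{\theta,\beta}$, where $\beta=\mathcal R(g')-\mathcal R(g)$. Let $g^*$ be optimal in $\mathcal G$. By Lemma 3, except with probability $2\cdot2^de^{-11d/5}<1/10$, nothing beats $g^*$, and $g^*$ beats every classifier with excess risk at least $\varepsilon$. The output then has excess risk below $\varepsilon$. Let $\varepsilon_0\downarrow r_d$.

**Lower bound:** Let $\varepsilon<r_d/25$ and $\kappa=\lfloor d/2\rfloor\ge d/3$. By Lemma 1, $D_n(\varepsilon)\le d/25$, so some prior has $K_n\le\kappa/8$.

Name $2\kappa$ shattered points $(l,z)$, with $l\le\kappa$ and $z=\pm1$. Draw $\pi$ from this prior and, independently, a uniform $\sigma\in\{\pm1\}^\kappa$. Set

$$p^+(l,z)=\frac{1+(1-\bar\pi)\varepsilon\sigma_lz}{2\kappa},\qquad p^-(l,z)=\frac{1-\bar\pi\varepsilon\sigma_lz}{2\kappa}.$$

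Then $(\sigma_lz,V)$ has law $P_{\theta,\varepsilon}$ and is independent of $l$. Given $\sigma$, the data therefore have divergence $K_n$ from their law at $\varepsilon=0$. Hence

$$\sum_lI(\sigma_l;\text{data})\le I(\sigma;\text{data})\le\kappa/8.$$

Let $H$ be the fraction of indices with $2\hat g(l,1)-1\ne\sigma_l$. By Pinsker's inequality, index $l$ is wrong with probability at least $\frac12-\sqrt{I(\sigma_l;\text{data})/2}$. So $\mathbb EH\ge1/4$ and $P(H>1/8)\ge1/7$.

The best classifier predicts $1$ exactly when $z=\sigma_l$, and each point where $\hat g$ differs costs $\varepsilon/(4\kappa)$. The excess risk is thus at least $\varepsilon H/4$. It follows that $\mathcal E(\mathcal G)\ge\varepsilon/32$. Let $\varepsilon\uparrow r_d/25$. $\square$

### B.5 INFINITE MODELS

Let $\mathcal G$ have VC dimension $d$. Draw $n$ further points and keep one classifier per labeling of them. By Sauer's lemma, at most $2^{d'}$ remain, where $d'=\lceil d\log_2(en)\rceil$.

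With probability $0.99$, every $g\in\mathcal G$ differs from its representative on mass $O(d'/n)$ (Blumer et al., 1989). Since $\|\theta\|^2\le\bar\pi(1-\bar\pi)$, their risks differ by $O(\min(1,d'/(n\|\theta\|^2)))$. By Eq. (3), this is $O(r_{d'}^2)$. So $2n$ samples give excess risk $O(r_{d'})$. By Lemma 1, doubling $n$ changes $r_{d'}$ by at most a constant factor.

## C ANALYTICAL SOLUTIONS

### C.1 PROOF OF THEOREM 2

Let $e_i$ be the step $\mathbf 1\{V>i\}$, centered and scaled to unit norm. Direct computation gives

$$\langle e_i,e_j\rangle=e^{-|\ell_i-\ell_j|/2},\qquad\theta=\sum_ic_ie_i,\qquad c_i=(\pi_{i+1}-\pi_i)\sqrt{u_i(1-u_i)}\ge0.\tag{6}$$

Let $\mathcal C$ be a set of $L$ cuts as in the definition of $L$. The Gram matrix of $(e_i)_{i\in\mathcal C}$ has row sums at most $(1+e^{-1/2})/(1-e^{-1/2})<5$. In particular, every unit vector $w$ has $\langle w,e_i\rangle^2\le5/L$ for some $i\in\mathcal C$. This is the claim about fixed guesses in Section 3.2.

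**Upper bound:** Let $\theta^\circ$ be the part of the sum in Eq. (6) over admissible cuts. The jumps of $\pi$ total at most $1$, so $\|\theta-\theta^\circ\|\le\sqrt v/2$ and $\|\theta^\circ\|^2\ge v/4$.

Every admissible cut is within log-odds distance $1$ of a member of $\mathcal C$. Replace each $e_i$ in $\theta^\circ$ by the step of such a member, obtaining $\theta'$. By Eq. (6),

$$\langle\theta',\theta\rangle\ge e^{-1/2}\|\theta^\circ\|^2,\qquad\|\theta'\|^2\le e\|\theta^\circ\|^2.$$

So the projection $\theta_U$ of $\theta$ on $U=\mathrm{span}(e_i:i\in\mathcal C)$ satisfies $\|\theta_U\|^2\ge e^{-2}v/4\ge v/30$.

Fix any prior and put $a=\mathbb E\|\theta_U\|^2$. For an orthonormal basis $(f_l)$ of $U$, let

$$\hat w=\sum_l\Big(\frac2n\sum_{j\le n/2}Z_jf_l(V_j)\Big)f_l.$$

Then $\mathbb E\langle\hat w,\hat\theta_{n/2}\rangle=\mathbb E\langle\hat w,\theta\rangle=\varepsilon a$ and $\mathbb E\|\hat w\|^2\le\varepsilon^2a+2L/n$. Eqs. (3) and (4) and the Cauchy–Schwarz inequality give

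$$K_n\ge\frac{n\varepsilon^2}4\,\mathbb E\|\hat\theta_{n/2}\|^2\ge\frac{s^2}{4(s+2L)},\qquad s=n\varepsilon^2a\ge\frac{n\varepsilon^2v}{30}.$$

The right side increases with $s$. Hence $D_n(\varepsilon)\le d$ forces $n\varepsilon^2v/30\le4d+\sqrt{8dL}$.

**Lower bound:** Scaling down a member of $\Pi$ gives one with variance exactly $v$. So $r_d^2\ge\min(1,d/(nv))$ by Eq. (3). Put $b=\lfloor\sqrt{dL/300}\rfloor$. If $d>L$ or $b<121$, then $\sqrt{dL}\lesssim d$ and we are done.

Otherwise form $b$ disjoint groups in $\mathcal C$, each of size $M=\lfloor L/b\rfloor\ge L/(2b)$. Let $S$ contain one independent uniform cut from each group, and set $\theta=\sqrt{v/b}\sum_{i\in S}e_i$. Then $\|\theta\|^2\ge v$. Its jumps total

$$\sqrt{v/b}\,\sum_{i\in S}\big(e^{\ell_i/2}+e^{-\ell_i/2}\big)\le\sqrt{v/b}\cdot\frac{4/\sqrt v}{1-e^{-1/2}}\le\frac{11}{\sqrt b}\le1.$$

Here we used $e^{\pm\ell_i/2}\le2/\sqrt v$ and the separation of the $\ell_i$. So $\theta$ comes from a member of $\Pi$.

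Let $\varepsilon^2=\min(1,b/(nv))$. Take an independent copy $(\tilde S,\tilde\theta)$ and put $T_i=\sum_{j\in\tilde S}\langle e_i,e_j\rangle$ for $i\in\mathcal C$. Then $0\le T_i\le5$, so $e^{T_i}\le1+30T_i$. Also $\sum_iT_i\le5b$. Averaging over $S$ group by group,

$$\mathbb E_0\Lambda_\nu^2=\mathbb E\big(1+\varepsilon^2\langle\theta,\tilde\theta\rangle\big)^n\le\mathbb E\exp\Big(\sum_{i\in S}T_i\Big)\le e^{150b/M}\le e^d.$$

By Jensen's inequality, $K_n\le\log\mathbb E_0\Lambda_\nu^2\le d$. Thus $r_d\ge\varepsilon$. $\square$

### C.2 PROOF OF THEOREM 3

**Lower bound:** Put $t=\lceil6\log_2(dk/v)\rceil$. For small $c$, the hypothesis gives $t^2\le k/2$. Choose an integer $M$ with $\mu=M2^{-t}\in[8v,16v]$, so that $\mu\le1/2$.

Under $\nu_0$, draw $M$ independent uniform $t$-subsets of the $k$ coordinates, called *terms*. Let $S(\omega)$ count the terms on which $\omega\in\{\pm1\}^k$ is identically $+1$. Let $f=\mathbf 1\{S\ge1\}$, which is increasing.

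Let $p(\omega)$ be the probability that one random term is satisfied by $\omega$. Its mean is $2^{-t}$. For independent terms $T,T'$,

$$4^t\|p\|^2=\mathbb E2^{|T\cap T'|}=\mathbb E\sum_{A\subset T}P(A\subset T')\le(1+t/k)^t\le1+2t^2/k.\tag{7}$$

Thus $\mathbb E_{\nu_0}\|S\|^2\le\mu+2\mu^2\le2\mu$, and the event $\|S\|^2\le4\mu$ has probability at least $1/2$. Since $S$ has mean $\mu$, on this event Cauchy–Schwarz places the mean of $f$ in $[\mu/4,\mu]$. So $f$ has variance at least $\mu/8\ge v$. Let $\nu$ be $\nu_0$ conditioned on this event, and take $\pi=f\in\Pi$.

The function $\bar f=\mathbb E_{\nu_0}f=1-(1-p)^M$ is $M$-Lipschitz in $p$. By Eq. (7), its variance is at most $2\mu^2t^2/k$.

We next show that the data barely improve on $\bar f$. Suppose $n\varepsilon^2\le dk/v^2$. Let $\nu_1$ be the conditional law of the terms given $n$ auxiliary samples, and put $\Gamma=\mathrm{KL}(\nu_1\|\nu_0)$. By Eq. (3),

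$$\mathbb E\Gamma=I(\text{terms};\text{data})+\mathrm{KL}(\nu\|\nu_0)\le n\varepsilon^2+\log2\le2dk/v^2.$$

Since $\nu_0$ is a product measure, the inequality of Marton (1986) couples $\nu_1$ and $\nu_0$ so that at most $\sqrt{M\Gamma/2}$ terms differ in expectation. Changing one term changes $f$ on mass at most $2^{1-t}$. Hence $\hat f=\mathbb E_{\nu_1}f$ satisfies

$$\mathbb E\|\hat f-\bar f\|^2\le\mathbb E\|\hat f-\bar f\|_1\le2^{1-t}\sqrt{M\,\mathbb E\Gamma/2}\le\sqrt{2^{-t}\,\mathbb E\Gamma}\le v^2/k.$$

Now $\hat\theta_n$ is $\hat f$ centered, so $\mathbb E\|\hat\theta_n\|^2\le4\mu^2t^2/k+2v^2/k\le1026\,v^2t^2/k$. Eqs. (3) and (4) give $K_n\le1026\,n\varepsilon^2v^2t^2/k$. Therefore

$$r_d^2\ge\min\Big(1,\frac{dk}{1026\,nv^2t^2}\Big).$$

**Lists of guesses:** Suppose finitely many unit vectors $w$ have thresholds $a_w>0$ and weights $p_w>0$ of total at most $1$. Suppose also that every $\pi\in\Pi$ has $\langle w,\theta\rangle\ge a_w$ for some $w$. Then

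$$r_d^2\le\max_w\frac{2(d+\log(1/p_w))}{na_w^2}.\tag{8}$$

To prove this, let

$$F=\sum_wp_w\exp\sum_j\Big(\varepsilon a_wZ_jw(V_j)-\tfrac12\varepsilon^2a_w^2w(V_j)^2\Big).$$

Since $\cosh x\le e^{x^2/2}$, we have $\mathbb E_0F\le1$. Hence $K_n\ge\mathbb E_{\nu,\varepsilon}\log F$ for every prior. For each $\theta$, keep only a summand with $\langle w,\theta\rangle\ge a_w$. This gives $D_n(\varepsilon)\ge\min_w(n\varepsilon^2a_w^2/2+\log p_w)$, and Eq. (8) follows.

**Upper bound:** Let $\partial_l\pi\in[0,\frac12]$ be half the increment of $\pi$ in coordinate $l$. Put $\gamma_l=\|\partial_l\pi\|_1=\langle\omega_l,\theta\rangle$. Talagrand (1994) proved, for every real function $\pi$ on the uniform cube, that

$$\mathrm{Var}(\pi)\lesssim\sum_l\frac{\|\partial_l\pi\|_2^2}{\log(e\|\partial_l\pi\|_2/\|\partial_l\pi\|_1)}.$$

The map $x\mapsto x^2/\log(ex/\gamma_l)$ increases for $x\ge\gamma_l$, and $\|\partial_l\pi\|_2^2\le\gamma_l$. Hence $v\lesssim\sum_l\gamma_l/\log(1/\gamma_l)$.

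Put $\rho=v/\sqrt k$, so that $\log(1/\rho)\asymp\log(k/v)$. Either some coordinate has $\gamma_l\ge\sqrt\rho$, or the vote $w_0=k^{-1/2}\sum_l\omega_l$ has $\langle w_0,\theta\rangle\gtrsim\rho\log(1/\rho)$. Apply Eq. (8) with weight $1/2$ on the vote and $1/(2k)$ on each coordinate:

$$r_d^2\lesssim\frac{d}{n\rho^2\log^2(1/\rho)}+\frac{d+\log 2k}{n\rho}.$$

The first term dominates up to a constant, because $\rho\log^3(1/\rho)$ is bounded. This is the claimed bound.

**Large models:** Constants may now depend on $v$. If $d<k^2$, the previous bound suffices. Otherwise put $\tau=c_v\log d/\log\log d$. If $\sum_l\gamma_l\ge\tau$, then $\langle w_0,\theta\rangle\ge\tau/\sqrt k$.

Suppose instead that $\sum_l\gamma_l<\tau$, and consider the level sets $f_u=\mathbf 1\{\pi>u\}$ for $u\in[0,1]$. Their total influences integrate to $2\sum_l\gamma_l$. Their covariances with $\pi$ are at most $1/4$ and integrate to at least $v$, so they are at least $v/2$ on a set of measure at least $2v$. Some level set $f$ therefore has $\langle f,\theta\rangle\ge v/2$ and total influence $I\le\tau/v$. Since $\|\theta\|\le1/2$, its variance is at least $v^2$.

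We use the following result of Kelman et al. (2020). For all $v_0,\eta>0$ there is $C$ such that every Boolean function with variance at least $v_0$ and total influence $I$ has all but $\eta$ of its Fourier weight on at most $(2+I)^{C(1+I)}$ characters.

For small $c_v$, it follows that the centered $f$ is within $v/4$ of a polynomial with $s=O_v(\sqrt d)$ characters. Round its coefficient vector to a $v/4$-net of the unit ball. The result $\varphi$ has $\|\varphi\|\le1$ and $\langle\varphi,\theta\rangle\ge v/4$. It belongs to a fixed list of size at most $(2^k\cdot12/v)^s=e^{O_v(d)}$, because $k\le\sqrt d$.

Apply Eq. (8) with weight $1/2$ on the vote and the rest spread evenly over the normalized list. Since $\tau=O_v(\sqrt k)$, we obtain $r_d^2\le C_v\,dk/(n\tau^2)$, which is the last claim. $\square$
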